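# The Exact Threshold for Security under Overlap Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database of $n$ real numbers answers queries for the sum of $k$ records, provided that no two queries share more than $r$ records. We ask when these rules protect every record however many queries are made. For all sufficiently large $k$ with $k/n$ bounded away from $1$, and for every $1\le r<k$, we show that they do so exactly when $r(n-1)<k(k-1)$. As soon as this inequality fails, $O((k/r)\log^{10}2r)$ queries disclose a record. This is within the polylogarithmic factor of Reiss's lower bound. The result extends to a user who already knows $\ell$ records, for $\ell$ up to a small constant times $r/\log^{13}2r$.

## 1. Introduction

A statistical database is meant to release facts about groups without releasing facts about individuals. One of the oldest proposals for doing this is to fix the size of the groups and limit the extent to which two of them may overlap. Dobkin, Jones and Lipton [3] measured the resulting protection by the number of queries needed to deduce a record. Reiss [9] proved that about $2k/r$ queries of size $k$ and overlap $r$ are necessary. He also gave attacks that meet or approach this bound for various parameters, assuming that the database is large enough to hold them.

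The keeper of a database cannot choose its size, and would like to know which rules make it impossible to deduce a record at all. For a user with no prior knowledge, it was shown in [3] that compromise is impossible when there are fewer than about $k^2/(2r)$ records. The general attack in [3] uses $k^2-k+1$ records. These two sizes differ by a factor of about $2r$.

We locate the boundary to the last record, provided that queries are sufficiently large and omit a fixed fraction of the database. It is given by $r(n-1)=k(k-1)$, the parameter equation of a symmetric block design. Where such a design exists, its nonsingular incidence matrix supplies an attack with $n$ queries. But symmetric designs often do not exist, and their existence problem contains both the Hadamard conjecture and the problem of finite projective planes. Our attacks need no arithmetic condition on the parameters. They also use nearly as few queries as are needed on a database of unlimited size. Thus one additional record takes the database from complete security to nearly the least security that Reiss's bound allows.

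We consider exact answers only. For perturbed answers see Dinur and Nissim [2].

## 2. An Example

Let $k=7$ and $r=2$, so that the boundary is at $n=22$. There is no symmetric design with these parameters, because $n$ is even and $k-r$ is not a square. There is nevertheless an attack. Call one record $d_0$, and identify the other 21 with the edges of the complete graph on $\mathbb Z_7$. Then ask the queries of figure 1.

| Query | Records | Coefficient |
|---|---|---|
| $P_i$, $i\in\mathbb Z_7$ | $d_0$ and the six edges at $i$ | $1$ |
| $N_j$, $j=1,2,3$ | the seven edges $\{i,i+j\}$ | $-2$ |

*Figure 1: An attack on 22 records.*

No two queries share more than two records, and $\sum P_i-2\sum N_j=7d_0$. Theorem 2 will show that on 21 records no allowed family of queries discloses anything.

The general attack has the same shape. Its positive coefficients sum to $k$, its negative coefficients sum to $-(k-1)$, and the positive queries all contain $d_0$. The difficulty is to make every positive query, or very nearly every one, meet every negative query in exactly $r$ records, without letting two queries of the same sign overlap too much.

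## 3. The Model

A *database* consists of real numbers $d_0,\dots,d_{n-1}$, of which the user knows $\ell$. A *query* returns the sum of exactly $k$ records. A family of queries is *allowed* if any two of its members share at most $r$ records. It *compromises* the database if the answers and the known records determine another record. By linear algebra, this happens exactly when some linear combination of the queries has a nonzero coefficient on just one unknown record.

**Definition:** $S(n,k,r,\ell)$ is the least size of an allowed family that compromises the database. It is $\infty$ if there is no such family.

We always take $d_0$ to be the target and $d_1,\dots,d_\ell$ to be known, and we write $h=\ell+1$. Logarithms are to base 2, and $\chi_A$ is the indicator vector of a set $A$. The lower bound of [9] is
$$S(n,k,r,\ell)\ge (2k-h)/r. \tag{1}$$
Our main result is the following.

**Theorem 1:** *For every $0<\varepsilon<1$ there are positive constants $K$ and $\gamma$ with the following property. Suppose that*
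$$K\le k\le(1-\varepsilon)n,\qquad 1\le r<k,\qquad 0\le \ell\le \gamma r/\log^{13}(2r).$$

*a) If $r(n-h)<k(k-h)$, then $S(n,k,r,\ell)=\infty$.*

*b) If $r(n-h)\ge k(k-h)$, then $S(n,k,r,\ell)\le K(k/r)\log^{10}(2r)$.*

Part a) is proved in section 4. Part b) is proved for bounded $r$ in section 5, and for large $r$ in sections 6 and 7.

## 4. Databases That Cannot Be Compromised

The security half needs no assumption that $k$ is large, and it has a quantitative form. The argument is a signed, weighted version of the second moment count behind Johnson's bound [6].

**Theorem 2:** *Let $h<k$ and $n\ge k+\ell$, and suppose that*
$$\Delta=\frac{k(k-h)}{n-h}-r>0 .$$
*Put $\lambda=(1-h/k)\Delta$. Every linear combination $\sum z_id_i$ of an allowed family of queries satisfies*
$$\sum_{i\ge h}z_i^2\ \ge\ \lambda z_0^2 .$$
*In particular $S(n,k,r,\ell)=\infty$.*

**Proof:** We may assume $z_0>0$. Write $z=x-y$, where $x$ comes from the queries with positive coefficients and $-y$ from those with negative coefficients. Let $W$ and $W'$ be the sums of the absolute values of these two sets of coefficients. Then $W\ge z_0$, and the overlap rule gives $x\cdot y\le rWW'$.

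For $i<h$ write $x_i=\alpha_iW$ and $y_i=\beta_iW'$, with $\alpha_i,\beta_i\in[0,1]$. Put $v=n-h$ and
$$P=\sum_{i\ge h}x_i=W\Big(k-\sum\alpha_i\Big),\qquad Q=\sum_{i\ge h}y_i=W'\Big(k-\sum\beta_i\Big).$$
Since $v+1\ge k$ and $\sum\alpha_i\sum\beta_i\ge\sum\alpha_i\beta_i$,
$$\Big(k-\sum\alpha_i\Big)\Big(k-\sum\beta_i\Big)+v\sum\alpha_i\beta_i\ \ge\ k^2-k\sum(\alpha_i+\beta_i-\alpha_i\beta_i)\ \ge\ k(k-h).$$
Therefore
$$\sum_{i\ge h}x_iy_i\le WW'\Big(r-\sum\alpha_i\beta_i\Big)\le \frac{PQ}{v}-\Delta WW'.$$
By the Cauchy–Schwarz inequality, $\sum_{i\ge h}(x_i^2+y_i^2)\ge(P^2+Q^2)/v$. Hence
$$\sum_{i\ge h}z_i^2\ \ge\ \frac{(P-Q)^2}{v}+2\Delta WW'. \tag{2}$$

Let $\theta=kW'/((k-h)W)$. The last term of (2) is $2\theta\lambda W^2$, which suffices if $\theta\ge1$. If $\theta<1$, then $P-Q\ge(1-\theta)(k-h)W$. As $(k-h)^2/v\ge\lambda$, the right side of (2) is then at least $((1-\theta)^2+2\theta)\lambda W^2\ge\lambda W^2$. ∎

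The inequality also limits approximate disclosure. Suppose that the records are independent standard normal variables. The conditional variance of $d_0$, given the answers and the known records, is the minimum of $(1-z_0)^2+\sum_{i\ge h}z_i^2$ over the combinations $z$. By theorem 2 it is at least $\lambda/(1+\lambda)$. For example, with $n=10^6$, $k=10^5$, $r=9900$ and $\ell=0$, every record keeps 99 percent of its variance under every allowed family.

## 5. Bounded Overlap

We describe an attack by listing, for each record, the queries that contain it. Let $R$ and $C$ be disjoint finite sets whose members carry positive weights. Write $w(A)$ for the total weight of a subset, and suppose that $W=w(R)$ and $W'=w(C)$ are integers.

**Definition:** A *layout* on $(R,C)$ is a sequence of pairs $(A,B)$, with $A\subseteq R$ and $B\subseteq C$, such that:

1. $w(A)=w(B)$ in every pair;
2. each member of $R$ occurs in exactly $W'$ pairs, and each member of $C$ in exactly $W$ pairs;
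3. two members of $R$ occur together in at most $r-h$ pairs, and any other two members of $R\cup C$ in at most $r$ pairs.

**Lemma 1:** *Let $r<k$. If there is a layout of length $v$ with $W=k$ and $W'=k-h$, then $S(n,k,r,\ell)\le|R|+|C|$ for all $n\ge v+h$.*

**Proof:** Assign the records $d_h,\dots,d_{h+v-1}$ to the pairs. For $a\in R\cup C$, let the query $q_a$ contain the records of the pairs in which $a$ occurs. If $a\in R$, let it also contain $d_0,\dots,d_\ell$. These queries have size $k$ and form an allowed family. Moreover
$$\sum_{a\in R}w_aq_a-\sum_{b\in C}w_bq_b=k(d_0+\dots+d_\ell).\qquad ∎$$

We therefore seek layouts of length $\lceil k(k-h)/r\rceil$. For bounded $r$ and $\ell=0$ we can give every member weight 1. Such layouts are relatives of triple arrays [1] and near triple arrays [4]. We obtain them from a decomposition theorem of Keevash.

Fix $r\ge2$, and let $|R|=k$ and $|C|=k-1$. A *split clique* is a complete graph with $r$ vertices in $R$ and $r$ in $C$. Call a multigraph on $R\cup C$ *divisible* if there are integers $\delta(x)$ such that:

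- each vertex $x$ has degree $(r-1)\delta(x)$ within its own side and degree $r\delta(x)$ to the other side;
- $r$ divides $\sum_{x\in R}\delta(x)$.

A simple graph on $R\cup C$ has three densities: within $R$, within $C$, and across. It is *$(c,t)$-typical* if any $j\le t$ vertices have, on each side, $1\pm jc$ times the number of common neighbors predicted by multiplying the size of that side by the relevant densities. The following is a special case of [7, Theorem 3.2].

**Keevash's theorem:** *For each $r\ge2$ there are $c>0$ and $t$ such that, for large $k$, the edges of every divisible $(c,t)$-typical simple graph with all three densities above $1/5$ can be partitioned into split cliques.*

**Lemma 2:** *Fix $r\ge2$ and a constant $D$. Let $G$ be a divisible multigraph with multiplicities at most $r$. Suppose that all but at most $D$ of the pairs at each vertex have multiplicity $r$ if they cross, and $r-1$ otherwise. For large $k$, the edges of $G$ can be partitioned into split cliques.*

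**Proof:** We divide $G$ into simple graphs $G_1,\dots,G_{2r}$ to which Keevash's theorem applies. Independently for each pair of vertices, put its edges into a uniformly random set of distinct layers. By Chernoff's bound, with probability tending to 1:

- each degree of each layer into either side is within $k^{2/3}$ of its mean;
- each layer is $(o(1),t)$-typical, with densities $1/2+o(1)$ across and $(r-1)/(2r)+o(1)$ within the sides;
- for distinct vertices $x,x'$ and distinct layers $i,j$, each side has $\Omega(k)$ vertices $z$ with $xz\in G_i\setminus G_j$ and $x'z\in G_j\setminus G_i$.

The last two properties survive any change of $o(k)$ edges at each vertex.

Let $\sigma$ be a multiple of $r$ within $r$ of $\sum_{x\in R}\delta(x)/(2r)$. Choose integers $\delta'(x)$ that sum to $\sigma$ on each side and are as equal as possible there. Since $\delta(x)=k+O(1)$, we have $\delta'(x)=\delta(x)/(2r)+O(1)$.

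For each $i<2r$, we give $G_i$ the degrees $(r-1)\delta'(x)$ and $r\delta'(x)$ by trading edges with $G_{2r}$. We treat the edges within $R$, within $C$ and across separately. First move single edges until $G_i$ has the required total, which is an integer because $r\mid\sigma$. After this, if a vertex $x$ has too large a degree, some $x'$ on the same side has too small a degree. Choose $z$ on the appropriate side as in the third property, and exchange $xz$ and $x'z$ between the two layers. This reduces both errors and changes no other degree.

There are $O(k^{5/3})$ moves in all, so only $o(k)$ vertices are ever touched as many as $k^{3/4}$ times. We can avoid these vertices when choosing $z$, and when choosing the ends of a single edge. Every vertex is then touched $O(k^{3/4})$ times, so the process can be completed and typicality is preserved. The first $2r-1$ layers are now divisible, and the last is divisible by subtraction. ∎

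**Theorem 3:** *For each fixed $r\ge1$ and all sufficiently large $k$,*
$$S(n,k,r,0)\le2k-1\quad\text{whenever}\quad r(n-1)\ge k(k-1).$$

**Proof:** For $r=1$ take all pairs $(\{a\},\{b\})$. This is the attack of [3].

Let $r\ge2$, $v=\lceil k(k-1)/r\rceil$ and $s=rv-k(k-1)$. If $r$ is even then so is $s$. Thus $s(r-1)$ is always even, and $s=0$ when $r=2$.

Form a multigraph $G_0$ with multiplicity $r$ across and $r-1$ within the sides, and add to it a simple $2(r-1)$-regular graph on $C$. Its degrees have the required form, with $\delta=k-1$ on $R$ and $\delta=k$ on $C$.

Choose disjoint sets $A_1,\dots,A_s\subset R$ and $B_1,\dots,B_s\subset C$ of size $r-1$, and mark their members. Remove from $G_0$ one complete graph on each $A_i\cup B_i$. Remove also three perfect matchings: one on the marked vertices of $R$, one on those of $C$, and one between these two sets. No multiplicity becomes negative, because $r\ge3$ if $s>0$.

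Each marked vertex loses $r-1$ edges within its side and $r$ edges across, so its $\delta$ falls by one. The sum of $\delta$ over $R$ becomes $k(k-1)-s(r-1)=r(v-s)$. By lemma 2, what remains is a union of $v-s$ split cliques. These and the $s$ pairs $(A_i,B_i)$ form a layout with unit weights and length $v$. Lemma 1 completes the proof. ∎

## 6. Large Overlap

Unit weights are too rigid when $r$ grows with $k$. They force essentially all overlaps among positive queries to equal $r$, and so lead back to block designs. We use instead weights that are nearly as large as $r$. A layout with $k$ comparable to $r$ then has very few members, and most of its pairs are repeated many times. This lets us find a fractional layout and correct it by a signed integer combination of pairs. Signed corrections of this kind are a familiar tool in design theory [5, 8].

Fix $0<\varepsilon<1$, and let $r$ be sufficiently large in terms of $\varepsilon$. Put
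$$L=\lfloor\log r\rfloor,\qquad \eta=L^{-13},$$
and assume $h\le\eta r$. A quantity is *small* if its absolute value is at most $L^{O(1)}$.

Choose $u=2^J$ with $r/(2L^{10})<u\le r/L^{10}$. Then $L/2\le J\le L-2$. There will be $J+1$ *classes* of members, with weights
$$\omega_j=\frac{u+2^j}{2}\quad(0\le j<J),\qquad \omega_J=\frac u2 .$$
All weights lie between $r/(4L^{10})$ and $r/L^{10}$, and all but $\omega_0$ are integers. Put $\omega_*=\sum_j\omega_j$ and $m=r/\omega_*$. Then $L^9\le m\le8L^9$.

Let $e_j$ denote the unit vectors. The following vectors are orthogonal to $\omega$:
$$\rho_j=2e_j-e_{j+1}-e_J\quad(0\le j\le J-2),\qquad \rho_{J-1}=2e_{J-1}-3e_J .$$

**Lemma 3:**

*a) Every integer vector $y$ orthogonal to $\omega$ is an integer combination of the $\rho_j$, with coefficients at most $\|y\|_1$ in absolute value.*

*b) If $x\in\mathbb R^{J+1}$ and $\omega\cdot x\in\frac12\mathbb Z$, there is a random integer vector $N$ with mean $x$ that always satisfies $\omega\cdot N=\omega\cdot x$ and $\|N-x\|_\infty\le L$.*

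**Proof:** a) The sum $\sum_{j<J}2^jy_j$ is divisible by $2^J$. Hence $c_j=2^{-j-1}\sum_{i\le j}2^iy_i$ is an integer for $j<J$. The vector $y-\sum c_j\rho_j$ is a multiple of $e_J$ orthogonal to $\omega$, so it is zero.

b) Since $\omega_0-\omega_J=1/2$, some integer vector $y$ has $\omega\cdot y=\omega\cdot x$. Write $x-y$ as a real combination of the $\rho_j$. Round each coefficient at random to an adjacent integer, preserving its mean. No coordinate changes by more than $J+2$. ∎

A *list* is a finite set whose members are assigned to classes and weighted accordingly. By lemma 3b), every $W\in\frac12\mathbb Z$ with $W\ge L\omega_*$ is the weight of a list whose class sizes are all within $L$ of $W/\omega_*$. Call such a list *standard*.

**Definition:** Let a list have weight $W$ and class sizes $g_j$, and put $\pi=r/W$. The list is *admissible* if $W$ is an integer and, for all $j$,
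$$(1+\varepsilon)r\le W\le rL^{250},\qquad m/4\le\pi g_j\le2m,\qquad g_j\ge(1+\varepsilon)m-L .$$
A *block* is a subset of weight exactly $r$.

A standard list with integer weight in this range is admissible. An admissible list has a small number of members, $1/\pi$ is small, and $1-\pi\ge\varepsilon/2$.

The next lemma passes from class counts to subsets. It applies to any finite set divided into classes.

**Lemma 4:** *Let $p$ be a real vector on a set with classes of sizes $g_j$, and let $x_j$ be its class sums. Let $N$ be a random integer vector with mean $x$ and $\|N-x\|_\infty\le\kappa$. Suppose that $\min(p_a,1-p_a)\ge\kappa/g_j$ for every $a$ in class $j$. Then there is a random subset $A$ with class counts $N$ and $\mathbb E\chi_A=p$.*

**Proof:** Given $N$, add $(N_j-x_j)/g_j$ to each entry in class $j$. The new vector has entries in $[0,1]$ and integer class sums $N_j$. It is therefore a convex combination of indicator vectors with those class sums. Choose $A$ according to this combination, and average over $N$. ∎

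We now identify the errors that a signed combination of pairs of blocks can correct.

**Lemma 5:** *Each admissible list $R$ has a small family $\mathcal A(R)$ of blocks with the following property. Let $R$ and $C$ be admissible, with weight vectors $w$ and $w'$. Let $E$ be an $R\times C$ matrix with small integer entries such that*
$$Ew'\in r\mathbb Z^R,\qquad E^Tw\in r\mathbb Z^C,\qquad w^TEw'\in r^2\mathbb Z. \tag{3}$$
*Then $E$ is a combination, with small integer coefficients, of the matrices $\chi_A\chi_B^T$ with $A\in\mathcal A(R)$ and $B\in\mathcal A(C)$.*

**Proof:** Fix a member $a_j$ of each class of $R$. Take the vectors $e_a-e_{a_j}$ for the other members $a$ of class $j$. For each $j<J$, take also a $\{0,\pm1\}$-vector with class sums $\rho_j$ and at most three nonzero entries in each class. By lemma 3a), these vectors $f_2,\dots,f_{|R|}$ form a basis of the integer vectors orthogonal to $w$. The coordinates of such a vector $y$ are at most a small multiple of $\|y\|_1$.

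Applying lemma 3b) to $(\pi g_j)_j$ gives class counts $N$ of weight $r$ with $3\le N_j\le g_j-3$. For each $i\ge2$, choose a block with these counts that contains the negative positions of $f_i$ and avoids the positive ones. Adding $f_i$ gives another block, so $f_i$ is a difference of two blocks. Let $\mathcal A(R)$ consist of all these blocks, and let $f_1$ be the indicator vector of one of them. Then $f_1,\dots,f_{|R|}$ is a basis of the lattice
$$\Lambda(R)=\{y\in\mathbb Z^R:\ w\cdot y\in r\mathbb Z\}.$$
The first coordinate of $y$ is $w\cdot y/r$. It follows that the inverse of the basis matrix has small entries.

It remains to show that $E\in\Lambda(R)\otimes\Lambda(C)$, for then its coordinates in the product basis are small integers. Choose an integer vector $f$ with $w\cdot f=1/2$. Then $f,f_2,f_3,\dots$ is a basis of $\mathbb Z^R$, and $2rf,f_2,f_3,\dots$ is a basis of $\Lambda(R)$. Do the same for $C$, and expand $E$ in the product of the bases of $\mathbb Z^R$ and $\mathbb Z^C$. Conditions (3) say that the first row and column of coefficients are divisible by $2r$, and that their common entry is divisible by $4r^2$. This is the required membership. ∎

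The fractional layout will come from a random block whose members are negatively correlated. The negative correlation is what keeps queries of the same sign below the overlap limit.

**Lemma 6:** *An admissible list $R$ has a probability distribution $\mu$ on a small family of blocks such that:*

*a) each member lies in the random block with probability $\pi$;*

*b) any two members both lie in it with probability at most $(1-3\eta)\pi^2$;*

*c) $1/\mu(A)$ is small for every $A\in\mathcal A(R)$.*

**Proof:** Put $x_j=\pi g_j$, and let $N^0$ be the random vector given by lemma 3b). For $i<j$, the same lemma gives an integer vector $z^{ij}$, orthogonal to $\omega$, that is within $L$ in each coordinate of
$$L^3\Big(\frac{\omega_J}{\omega_i}e_i-\frac{\omega_J}{\omega_j}e_j\Big).$$
The two ratios here lie in $[2/3,1]$. With uniform random signs $\sigma_{ij}$, independent of each other and of $N^0$, put
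$$N=N^0+\sum_{i<j}\sigma_{ij}z^{ij}.$$
Then $\omega\cdot N=r$, $\mathbb EN=x$ and $\|N-x\|_\infty\le2L^4$. Since $x_j\ge L^9/4$ and $g_j-x_j\ge\varepsilon x_j$, we have $0\le N_j\le g_j$.

Consider the covariance of $N_i$ and $N_j$ for $i<j$. The vector $z^{ij}$ contributes at most $-(2L^3/3-L)^2$. The at most $2L$ vectors that share one index with it contribute $O(L^5)$ in all. Everything else contributes $O(L^4)$. So the covariance is at most $-L^6/3$.

Given $N$, choose a uniformly random $N_j$-subset of each class independently. This gives a distribution $\mu_0$ on blocks that satisfies a). Two members of different classes $i,j$, and two members of the same class $j$, are both chosen with the respective probabilities
$$\pi^2\Big(1+\frac{\operatorname{Cov}(N_i,N_j)}{x_ix_j}\Big)\qquad\text{and}\qquad \pi^2\Big(1-\frac{(1-\pi)x_j-\operatorname{Var}N_j}{x_j^2-\pi x_j}\Big).$$
Both denominators are at most $256L^{18}$. The second numerator is at least $\varepsilon L^9/8-4L^8\ge L^6$. So both probabilities are at most $(1-4\eta)\pi^2$.

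To obtain c), let $p^0$ be the average of $\chi_A$ over $\mathcal A(R)$, and put
$$\beta=\frac{\pi(1-\pi)}2,\qquad p=\frac{\pi\mathbf 1-\beta p^0}{1-\beta}.$$
Then $w\cdot p=r$, $p_a\ge\pi/2$ and $1-p_a\ge\varepsilon/4$. Since $L/g_j=o(\pi)$, lemmas 3b) and 4 give a distribution $\mu_1$ on blocks with mean indicator $p$. By Carathéodory's theorem, we may replace $\mu_0$ and $\mu_1$ by distributions on at most $|R|^2+1$ blocks each without changing the mean of $\chi_A\chi_A^T$.

Let $\nu$ be uniform on $\mathcal A(R)$ with probability $\beta$, and follow $\mu_1$ otherwise. Then $\nu$ satisfies a) and c). The mixture $\mu=(1-\eta\pi^2)\mu_0+\eta\pi^2\nu$ satisfies all three conditions. ∎

A layout made only of blocks has length $WW'/r$, so it requires $r\mid WW'$. The next lemma removes this condition without wasting a record. It provides a few exceptional sets whose weights fall short of $r$ by a prescribed total. Some of the shortfalls are negative, and they cancel at every member of the list.

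**Lemma 7:** *For every integer $0\le s<r$ there are $t=O(L^2)$ numbers $y_1,\dots,y_t$ with sum $s$ such that every admissible list has subsets $A_1,\dots,A_t$ satisfying*
$$w(A_i)=r-y_i,\qquad \sum_i y_i\chi_{A_i}=0 .$$

**Proof:** For $s=0$ take $t=0$. Now let $s\ge1$.

*Choosing the numbers.* We arrange that
$$\sum y_i=s,\qquad \sum y_i^2=rs. \tag{4}$$
Let $I$ be the largest integer with $4^IL\le4rs$. Then $1\le I<L$ and $2^I\le2r/\sqrt L$. Write $2s=\sum_{j=0}^ID_j2^j$, with $D_j\in\{0,1\}$ for $j<I$. Then $D_0=0$, $D_I\le2\sqrt L$ and $\sum D_j4^j\le4rs/\sqrt L$. Therefore
$$H=\tfrac12\Big(4rs-\sum D_j4^j\Big)$$
is an integer between $4^IL/3$ and $2\cdot4^IL$.

We can write $H=\sum_{j=0}^IQ_j4^j$ with integers $\lfloor L/4\rfloor\le Q_j\le2L$. To do so, start with every $Q_j$ equal to $\lfloor L/4\rfloor$, and expand the remainder in base 4 with an unrestricted top digit. At *level* $j$, take $Q_j+D_j$ copies of $2^{j-1}$ and $Q_j$ copies of $-2^{j-1}$. These $t=O(L^2)$ numbers satisfy (4), and $|y_i|\le r/\sqrt L$.

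*A basis of null sets.* Call $T\subseteq\{1,\dots,t\}$ *null* if $\sum_{i\in T}y_i=0$. At each level, choose a spanning tree of the complete bipartite graph between the positive and negative numbers. Its edges are null pairs. For each $j<I$, choose a null triple consisting of two positive numbers at level $j$ and one negative number at level $j+1$. Let $\mathcal T$ be the resulting family of $t-1$ null sets.

We claim that every $z\in(\frac12\mathbb Z)^t$ orthogonal to $y$ is a combination of the $\chi_T$, $T\in\mathcal T$, with coefficients in $\frac12\mathbb Z$ of absolute value at most $4\|z\|_1$.

Let $Z_j$ be the sum of $z$ over the positive positions at level $j$, minus its sum over the negative positions. Then $\sum2^jZ_j=0$. Give the $j$th triple the coefficient
$$2^{-j-1}\sum_{i\le j}2^iZ_i=-\sum_{i>j}2^{i-j-1}Z_i .$$
This lies in $\frac12\mathbb Z$ and has absolute value at most $\|z\|_1$. After the triples are subtracted, the vector at each level has norm at most $4\|z\|_1$ and equal sums on the two sides of the tree. Removing leaves one at a time expresses it in terms of the edges, which proves the claim.

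*Decomposing the required weights.* Put $x=r\mathbf 1-y$. By (4), $x$ is orthogonal to $y$. Put
$$M=\lceil r/L^3\rceil,\qquad x'=x-M\sum_{T\in\mathcal T}\chi_T,\qquad p=\frac{x'}{(1+\varepsilon/2)r}.$$
Then $p$ is orthogonal to $y$, and each of its entries is $(1+\varepsilon/2)^{-1}+o(1)$.

Group the positions $i$ by the value of $y_i$. The vector of group sums of $p$ is a real combination of the count vectors of the $I$ triples and of one pair from each level. Rounding these coefficients at random, with their means preserved, changes each group sum by at most 3 and preserves the total value zero. Every group has at least $\lfloor L/4\rfloor$ positions. So lemma 4 shows that $p$ is a convex combination of indicator vectors of null sets. By Carathéodory's theorem, $x'$ is a nonnegative combination of at most $t+1$ such vectors, with coefficient sum $(1+\varepsilon/2)r$.

Round these coefficients down to integers, and then replace by zero any that are below $L\omega_*$. Since $L\omega_*\le r/L^8$, the part $z$ of $x'$ that is lost has $\|z\|_1=O(t^2r/L^8)=o(M)$. It lies in $(\frac12\mathbb Z)^t$ and is orthogonal to $y$. By the claim, it can be restored by changing each of the coefficients $M$ by $o(M)$. We obtain null sets $T_1,\dots,T_q$, with $q\le2t$, such that
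$$x=\sum_{l=1}^qb_l\chi_{T_l},\qquad b_l\in\tfrac12\mathbb Z,\qquad b_l\ge L\omega_*,\qquad \sum b_l\le(1+2\varepsilon/3)r .$$

*Choosing the subsets.* Take standard lists $U_l$ of weights $b_l$. Together they have at most $(1+2\varepsilon/3)m+2tL\le(1+\varepsilon)m-L$ members in each class. They can therefore be placed disjointly inside any admissible list. Let $A_i$ be the union of the $U_l$ for which $i\in T_l$. Then $w(A_i)=x_i$. At a member of $U_l$, the vector $\sum y_i\chi_{A_i}$ has the value $\sum_{i\in T_l}y_i=0$, and it vanishes elsewhere. ∎

**Lemma 8:** *Let $R$ and $C$ be admissible lists of weights $W$ and $W'$, with $W/W'$ and $W'/W$ both at most $1+\eta$. Then $(R,C)$ has a layout of length $\lceil WW'/r\rceil$.*

**Proof:** Let $s=r\lceil WW'/r\rceil-WW'$. Apply lemma 7 to both lists, obtaining exceptional pairs $(A_i,B_i)$ with $w(A_i)=w(B_i)=r-y_i$. Put
$$F=r\mathbf 1\mathbf 1^T-\sum_{i=1}^t\chi_{A_i}\chi_{B_i}^T .$$
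The cancellation in lemma 7 gives
$$Fw'=r\Big(W'\mathbf 1-\sum\chi_{A_i}\Big),\qquad F^Tw=r\Big(W\mathbf 1-\sum\chi_{B_i}\Big). \tag{5}$$
It follows that $w^TFw'=r(WW'+s-tr)$. Thus $F$ satisfies (3).

Let $\mu$ and $\mu'$ be the distributions of lemma 6 on the two lists, and put $\varphi(A,B)=(WW'/r)\mu(A)\mu'(B)$. By lemma 6a),
$$\sum\varphi(A,B)\chi_A\chi_B^T=r\mathbf 1\mathbf 1^T .$$
The support of $\varphi$ is small. Hence the matrix $E=F-\sum\lfloor\varphi(A,B)\rfloor\chi_A\chi_B^T$ has small integer entries. It satisfies (3), because $F$ and each $\chi_A\chi_B^T$ do.

By lemma 5, $E=\sum c(A,B)\chi_A\chi_B^T$, with small integers $c(A,B)$ supported on $\mathcal A(R)\times\mathcal A(C)$. On that set, lemma 6c) gives $\varphi\ge r/L^{O(1)}$. So the numbers $\lfloor\varphi(A,B)\rfloor+c(A,B)$ are nonnegative integers. Take each pair of blocks with this multiplicity, and take each exceptional pair once.

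Condition 1 for a layout is immediate. The matrices of the pairs of blocks sum to $F$, so each $a\in R$ and $b\in C$ occur together exactly $r$ times in all. Also $a$ occurs in $(Fw')_a/r$ pairs of blocks, so by (5) it occurs in $W'$ pairs in all. Likewise $b$ occurs in $W$ pairs.

By lemma 6b), two members of $R$ occur together at most
$$\frac{WW'}r(1-3\eta)\frac{r^2}{W^2}+L^{O(1)}\le(1-2\eta)r+L^{O(1)}\le r-h$$
times. The same bound holds in $C$.

Finally, sum $w(A)$ over all pairs. Counting by members gives $WW'$, and counting by pairs gives $r$ times the length, minus $s$. So the length is $\lceil WW'/r\rceil$. ∎

## 7. Assembling the Attack

Lemma 8 suffices when $k/r\le L^{250}$. For larger $k$ we fit many layouts together by means of Latin squares, as in the classical recursive constructions of designs. We must ensure that only one of these layouts has its length rounded up.

Wilson [10] proved that for all sufficiently large $p$ there are at least $p^{1/17}-2$ mutually orthogonal Latin squares of order $p$. Equivalently, for $2\le g\le p^{1/17}$ there is a set of $p^2$ *sites* with $g$ maps to $\{0,\dots,p-1\}$, any two of which take each pair of values at exactly one site.

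**Theorem 4:** *Let $0<\varepsilon<1$, let $r$ be sufficiently large in terms of $\varepsilon$, and put $L=\lfloor\log r\rfloor$. If $h\le r/L^{13}$ and $k-h\ge(1+\varepsilon)r$, then*
$$S(n,k,r,\ell)\le8(k/r)L^{10}\quad\text{whenever}\quad r(n-h)\ge k(k-h).$$

**Proof:** Lists of weights $k$ and $k-h$ have at most $8(k/r)L^{10}$ members together. By lemma 1, it suffices to find a layout of length $\lceil k(k-h)/r\rceil$ on two such lists. If $k\le rL^{250}$, apply lemma 8 to standard lists.

Otherwise put $W_0=rL^3$, and write $k=pW_0+k_1$ with $W_0<k_1\le2W_0$. Take disjoint standard lists $R_0,C_0,R_1,C_1$ of weights $W_0,W_0,k_1,k_1-h$. Each has an even number of members of class 0, since its weight is an integer. In $R_1$ and $C_1$, replace these members two at a time by one member of class 1 and one of class $J$. The totals are unchanged, and all weights in $R_1\cup C_1$ are now integers.

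The four lists have at most $24L^{13}$ members, while $p\ge L^{247}-2$. So Wilson's theorem gives a map $\psi_a$ on the sites for each member $a$. Relabel the values so that all the maps vanish at one site $o$. Put
$$R=(R_0\times\{0,\dots,p-1\})\cup(R_1\times\{0\}),\qquad C=(C_0\times\{0,\dots,p-1\})\cup(C_1\times\{0\}),$$
where $(a,i)$ has the class of $a$. These lists have weights $k$ and $k-h$.

Say that $(a,i)$ is *present* at a site $z$ if $\psi_a(z)=i$. Let $R_z$ and $C_z$ be the lists of members present at $z$. Any two members are present together at no more than one site. A member of $R$ and a member of $C$ are present together at exactly one site.

At $o$ the lists are copies of $R_0\cup R_1$ and $C_0\cup C_1$, whose weights differ by $h$. If one of them has weight $W$, then $W\le3W_0$ and its class sizes lie between $W_0/\omega_*-L$ and $\frac32(W/\omega_*+2L)$. So it is admissible.

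At any other site, at most one of the maps vanishes. The lists there are copies of $R_0$ and $C_0$, with at most one extra member between them. The weight of that member is an integer no larger than $r/L^{10}=\eta W_0$. Both lists are admissible, and $r$ divides $w(R_z)w(C_z)$.

Lemma 8 therefore gives a layout at each site. Concatenate them. Conditions 1 and 3 are inherited. A member of $R$ occurs in $\sum w(C_z)$ pairs, summed over the sites where it is present, and this sum is $w(C)$. The same argument applies to $C$, so condition 2 holds. Finally,
$$\sum_zw(R_z)w(C_z)=k(k-h),$$
and every term except possibly the one at $o$ is divisible by $r$. The total length is thus $\lceil k(k-h)/r\rceil$. ∎

**Proof of Theorem 1:** Choose $r_0$ so that for all $r\ge r_0$, theorem 4 applies with $\varepsilon/4$ in place of $\varepsilon$, and $r\ge2\log^{13}r$. Take $0<\gamma<\min(1/r_0,\varepsilon/8)$, and take $K$ large. Then $h\le\varepsilon k/4$ and $n\ge k+\ell$, so part a) follows from theorem 2.

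For part b), suppose first that $r<r_0$. Then $\ell=0$, and theorem 3 gives an attack with at most $2k-1\le2r_0k/r$ queries.

If $r\ge r_0$, put $r'=\min(r,\lfloor(1-\varepsilon/2)k\rfloor)$. Then $r'\ge r_0$ and $r'\ge r/3$. We also have $r'(n-h)\ge k(k-h)$. This is the hypothesis if $r'=r$, and otherwise it follows from
$$\frac{k-h}{n-h}\le \frac kn\le1-\varepsilon .$$
The choices of $r_0$ and $\gamma$ give $h\le r'/\lfloor\log r'\rfloor^{13}$ and $k-h\ge(1+\varepsilon/4)r'$. Theorem 4 now gives an attack of overlap at most $r'\le r$ with at most $24(k/r)\log^{10}(2r)$ queries. ∎

## 8. Summary

For large $k\le(1-\varepsilon)n$ and a user who knows nothing in advance, the largest overlap that keeps every record secret is exactly
$$\left\lceil\frac{k(k-1)}{n-1}\right\rceil-1 .$$
At or below this value no separate limit on the number of queries is needed, and theorem 2 bounds even approximate disclosure. Above it, the security measure lies between $(2k-1)/r$ and $O((k/r)\log^{10}2r)$, whatever the size of the database.

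Several cases are not settled here. The attacks require $k$ to be very large, and we do not know whether the criterion has exceptions for small $k$ or for queries that contain almost the whole database. They also put every known record into every positive query, so a different construction, and perhaps a different formula, is needed when $\ell$ is comparable to $r$. Finally, we have not tried to minimize the exponent 10, and the true size of the gap between theorem 1b) and the lower bound (1) is not determined.
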